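\documentclass[english]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\Sing}{\operatorname{Sing}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}

\title{On the times at which LTI systems accept control laws in $H^{-1}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Davron showed that control laws in $H^{-1}(0,T;U)$ yield a generalized final state at every time $T$ for a one-dimensional wave equation, and at no time for a one-dimensional heat equation. We determine what can happen in between. For linear time invariant systems on separable Hilbert spaces, the sets of times at which there is no such final state are exactly the countable unions of $G_\delta$ sets, and each of them occurs for a conservative system. For groups with a finite dimensional input, this set is either Lebesgue null or the whole half-line. We then consider the wave equation in a bounded convex domain $\Omega\subset\R^d$, $d\geq2$, with analytic and positively curved boundary, and Dirichlet control in $H^{-s}(0,T;L^2(\partial\Omega))$, $s>1/2$. Its generalized final state fails to exist if and only if $\Omega$ has constant width $b$ and $T=kb$, where $k\geq2$ is an integer and $k(d-1)$ is even.
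\end{abstract}

\section{Introduction}

Let $\Sigma(A,B)$ be the linear time invariant (LTI) system
\[
\dot z(t)=Az(t)+Bu(t),\qquad z(0)=0.
\]
Our standing hypotheses are the usual ones \cite{TW}:
\begin{itemize}
\item the state space $X$ and the input space $U$ are complex Hilbert spaces;
\item $A$ generates a $C_0$ semigroup $(S_t)_{t\geq0}$ on $X$;
\item $B:U\to D(A^*)^*$ is bounded and admissible, so that the final state
\[
F_Tu=\int_0^TS_{T-t}Bu(t)\,dt
\]
is bounded from $L^2(0,T;U)$ to $X$ for every $T>0$.
\end{itemize}
Control laws of negative Sobolev regularity in time are the dual counterpart of observability inequalities with a loss of derivatives, see \cite{Lions,ZZ,FZ}. In order to use them one must first give a meaning to $F_Tu$. Davron \cite[Theorem 3.1]{Dav} proved that this is always possible for $u\in(H^N(0,T;U))^*$, which is also the setting of \cite{DLM}. We are interested in the more familiar spaces
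\[
H^{-s}(0,T;U):=(H^s_0(0,T;U))^*,\qquad s>1/2,
\]
in which a Dirac mass at $t=0$ or $t=T$ is the zero control. We ask as little as possible of the final state, as in \cite[Proposition 4.1]{Dav}.

\begin{Definition}
The time $T>0$ is $s$-regular if there is a topological vector space $\mathcal W$, continuously and densely included in $X$, such that $F_T$ has a linear and continuous extension from $H^{-s}(0,T;U)$ to the anti-dual $\mathcal W'$ with its weak-$*$ topology. Otherwise $T$ is $s$-singular. The set of $s$-singular times is denoted by $\Sing_s$.
\end{Definition}

We will see that $T$ is $s$-singular exactly when the space
\[
\mathcal Z^s_T=\{z\in X:\ \exists (u_n)\subset L^2(0,T;U),\quad u_n\to0\text{ in }H^{-s}(0,T;U),\quad F_Tu_n\to z\text{ in }X\}
\]
is not trivial. In other words, vanishing controls reach a nonzero state in the limit.

According to \cite[Theorem 4.2]{Dav}, the time $T$ is $1$-regular as soon as
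\[
\mathcal W_T=\{\varphi\in D(A^*):B^*\varphi=B^*S_T^*\varphi=0\}
\]
is dense in $X$. Two one-dimensional PDEs are treated in \cite[Section 4.1]{Dav}: a wave equation, for which $\Sing_1=\emptyset$, and a heat equation, for which $\Sing_1=(0,\infty)$ because the semigroup is regularizing. One could hope that the positive result extends to all conservative systems with $\ker B^*$ dense, the latter being the hypothesis of \cite[Proposition 1.6]{Dav}. Our first result shows that these assumptions give no information at all.

\begin{Theorem}\label{th:general}
A set $E\subset(0,\infty)$ is the set $\Sing_1$ of some LTI system with separable state space if and only if it is a countable union of $G_\delta$ sets. The system can then be chosen with $A$ skew-adjoint and $\ker B^*$ dense in $X$.
\end{Theorem}

For instance, such a system may accept control laws in $H^{-1}$ at no time, or exactly at the rational times, or exactly at the irrational times. Groups with finitely many inputs obey a zero-one law.

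\begin{Proposition}\label{pr:finite}
Assume that $A$ generates a group and that $\dim U<\infty$. If $\ker B^*$ is dense in $X$, then $\mathcal W_T$ is dense for almost every $T$, so that $\Sing_1$ is Lebesgue null. Otherwise $\Sing_1=(0,\infty)$.
\end{Proposition}

Our main result concerns the standard conservative system with infinitely many inputs,
\begin{equation}\label{eq:wave}
w_{tt}=\Delta w\ \text{ in }(0,T)\times\Omega,\qquad w=u\ \text{ on }(0,T)\times\Gamma,
\end{equation}
with $X=L^2(\Omega)\times H^{-1}(\Omega)$ and $U=L^2(\Gamma)$. Throughout the paper,
\begin{equation}\label{H}\tag{H}
\begin{array}{c}
\Omega\subset\R^d,\ d\geq2,\text{ is open, bounded and convex,}\\
\Gamma=\partial\Omega\text{ is }C^\infty\text{ with positive principal curvatures.}
\end{array}
\end{equation}
The width of $\Omega$ in the direction $\omega\in\Sph^{d-1}$ is $h(\omega)+h(-\omega)$, where $h(\omega)=\sup_{x\in\Omega}x\cdot\omega$.

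\begin{Theorem}\label{th:wave}
Consider \eqref{eq:wave} under the hypothesis \eqref{H}, and let $s>1/2$.
\begin{enumerate}
\item The set $\Sing_s$ is at most countable.
\item If $\Gamma$ is analytic and the width of $\Omega$ is not constant, then $\Sing_s=\emptyset$.
\item If $\Omega$ has constant width $b$, then
\[
\Sing_s=\{kb:\ k\in\mathbb N,\ k\geq2,\ k(d-1)\text{ is even}\},
\]
and $\mathcal Z^s_T$ has infinite dimension at each of these times.
\end{enumerate}
\end{Theorem}

Thus the singular times are $4,8,12,\dots$ for the unit disk and $4,6,8,\dots$ for the unit ball of $\R^3$, while an ellipsoid which is not a ball has none. Balls are not the only analytic exceptions, as $h(\omega)=1+\eps\omega_1^3$ shows. In odd dimension and constant width $b$, the time $T=b$ is regular although $\mathcal W_b^\perp$ has infinite dimension (Proposition \ref{pr:critical}). Hence the sufficient condition of \cite{Dav} is not necessary.

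\begin{Example}
Let $\Omega$ be the unit ball of $\R^3$ and $f$ a normalized spherical harmonic of degree $\ell$. The control $(\delta_0-\delta_4)\otimes f$ vanishes in $H^{-1}(0,4;U)$. As an element of $(H^1(0,4;U))^*$ it has the final state $z=S_4Bf-Bf$. The modal coefficients of $z$ have moduli $|e^{4i\mu}-1|$, where $\mu$ runs over the nonzero roots of the spherical Bessel function $j_\ell$. For $\ell=0$ the problem is one-dimensional, $\mu\in\pi\mathbb Z$ and $z=0$. For $\ell=1$ one has $\tan\mu=\mu$, whence
\[
|e^{4i\mu}-1|=\frac{4|\mu|}{1+\mu^2},\qquad z\in X\setminus\{0\}.
\]
The second impulse removes the main singularity of the first, but leaves a remainder behind.
\end{Example}

We are not aware of earlier results on this question for waves in dimension $d\geq2$, but the tools are classical. We use the reflection of singularities \cite{Tay,Hor}, whose role in boundary control is well known from \cite{BLR}, and superpositions of plane waves as in \cite{LP}. Geodesics which leave a submanifold normally and return to it normally, together with their Maslov factors, are known to govern Kuznecov sums \cite{Zel,WX}; our parity condition is such a Maslov effect. Domains of constant width also play a special role in spectral asymptotics \cite{EPT}.

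Section \ref{sec:general} contains the proofs of Theorem \ref{th:general} and Proposition \ref{pr:finite}. Section \ref{sec:impulses} relates the singular times of \eqref{eq:wave} to impulses placed at $t=0$ and $t=T$. Section \ref{sec:width} deals with constant width and completes the proof of Theorem \ref{th:wave}.

\section*{Notations}
\begin{tabular}{ll}
$(\cdot,\cdot)$, $\langle\cdot,\cdot\rangle$ & Scalar products and anti-duality pairings, linear on the left\\
$\hat u(\tau)$ & The Fourier transform in time, $\int e^{-i\tau t}u(t)\,dt$\\
$\rho$ & A fixed function in $C_c^\infty(0,1)$ with integral $1$\\
$\nu$, $K$ & The outer unit normal and the Gauss curvature of $\Gamma$\\
$\lesssim$, $\asymp$ & One-sided and two-sided bounds up to positive constants
\end{tabular}

\section{General systems}\label{sec:general}
\subsection{A criterion by duality}

Set $\mathcal V_T^s=\{\varphi\in X:F_T^*\varphi\in H^s_0(0,T;U)\}$, where $(F_T^*\varphi)(t)=B^*S^*_{T-t}\varphi$. If $\varphi\in D(A^{*N})$, admissibility gives $F_T^*\varphi\in H^N(0,T;U)$. In particular $\mathcal W_T\subset\mathcal V^1_T$.

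\begin{Lemma}\label{le:criterion}
The following are equivalent: $T$ is $s$-regular; $\mathcal Z_T^s=\{0\}$; $\mathcal V_T^s$ is dense in $X$. When they hold, $F_T$ extends boundedly from $H^{-s}(0,T;U)$ to a Hilbert space containing $X$.
\end{Lemma}
\begin{proof}
If $T$ is $s$-regular, each $z\in\mathcal Z^s_T$ is orthogonal to the dense set $\mathcal W$, hence zero. The equality $\mathcal Z^s_T=\{0\}$ says that $F_T$ is closable as a densely defined operator from $H^{-s}(0,T;U)$ to $X$. Then the domain of its adjoint, which is $\mathcal V^s_T$, is dense. Finally, $\mathcal V^s_T$ is a Hilbert space for the graph norm, and $|(F_Tu,\varphi)|\leq\|u\|_{H^{-s}}\|\varphi\|_{\mathcal V^s_T}$. If it is dense we may take $\mathcal W=\mathcal V^s_T$.
\end{proof}

Note that $\mathcal Z^s_T$, and hence $\Sing_s$, increase with $s$.

\subsection{Prescribing the singular times}

\begin{proof}[Proof of Theorem \ref{th:general}]
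\underline{Step 1:} The condition is necessary. Let $O_T\varphi$ be the output $B^*S_t^*\varphi$ on $(0,T)$, extended by zero. Then $\varphi\in\mathcal V^1_T$ if and only if $O_T\varphi\in H^1(\R;U)$. Take a dense sequence $(x_i)$ in $X$, and for positive integers $i,j,R$ put
\[
C_{i,j,R}=\{T>0:\ \exists\varphi\in X,\quad\|\varphi-x_i\|\leq1/j,\quad\|O_T\varphi\|_{H^1}\leq R\}.
\]
This set is closed in $(0,\infty)$. Indeed, if $T_n\to T$, a subsequence of the associated $\varphi_n$ has a weak limit $\varphi$, and $O_{T_n}\varphi_n\rightharpoonup O_T\varphi$ in $L^2$, so both bounds pass to the limit. The regular times form the set $\bigcap_{i,j}\bigcup_RC_{i,j,R}$, whose complement is a countable union of $G_\delta$ sets.

\underline{Step 2:} We build a family of systems. Let $a>0$, and let $t_j\geq a$ and $m_j>0$ be countably many numbers with $\sum m_j\leq2$. On $X=\mathbb C\oplus\bigoplus_jL^2(\R)$, with $U=\bigoplus_j\mathbb C^2$, define
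\[
S_t^*(c,(\varphi_j))=(c,(\varphi_j(\cdot+t))),\qquad B^*(c,(\varphi_j))=\big(\varphi_j(0),\ \varphi_j(t_j)-\sqrt{m_j}\,c\big)_j.
\]
The group is unitary. The operator $B^*$ is bounded on $D(A^*)$ and admissible, with constants independent of the parameters. Test functions avoiding the points $0,t_j,T,T+t_j$ show that $\ker B^*\cap\mathcal V^1_T$ contains a dense subspace of $\{c=0\}$. Moreover $\ker B^*$ contains $(1,(\sqrt{m_j}\chi(\cdot-t_j)))$ whenever $\chi\in C_c^\infty(-a,a)$ and $\chi(0)=1$. So $\ker B^*$ is dense, and $T$ is regular if and only if $\mathcal V^1_T$ contains a vector with $c=1$. We claim that this means
\[
P(T):=\sum_{t_j<T}\frac{m_j}{T-t_j}<\infty.
\]
For such a vector and $t_j<T$, the function $\varphi_j|_{(0,T)}$ is in $H^1$, equals $\sqrt{m_j}$ at $t_j$ and vanishes at $T$. Thus $\int_0^T|\varphi_j'|^2\geq m_j/(T-t_j)$, and $P(T)<\infty$.

Conversely, assume $P(T)<\infty$. If $t_j\geq T$, take $\varphi_j=\sqrt{m_j}1_{(t_j,t_j+T)}$, whose output on $(0,T)$ is zero. If $t_j<T$, take $\varphi_j$ piecewise affine with values $0,\sqrt{m_j},0,\sqrt{m_j}$ at $0,t_j,T,T+t_j$, and zero outside $[0,T+t_j]$. Its output is in $H^1_0$, with squared norm $\lesssim m_j(T+1/a+1/(T-t_j))$. Summing in $j$ proves the claim. Hence $\Sing_1=\{P=\infty\}$.

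\underline{Step 3:} Every $G_\delta$ set $E\subset(a,\infty)$ is of the form $\{P=\infty\}$. If $E=\emptyset$, one mass suffices. Otherwise write $E=\bigcap_{n\geq1}O_n$, with $O_n\subset(a,\infty)$ open and decreasing. For $I=[\alpha,\alpha+\ell]$ let $\tilde I=[\alpha-2\ell,\alpha+3\ell]$. A Whitney decomposition gives $O_n=\bigcup_{k\geq1}I_{n,k}$, where $\tilde I_{n,k}\subset O_n$ and, for fixed $n$, each point lies in finitely many $\tilde I_{n,k}$.

For $I=I_{n,k}$ put $\eps=2^{-n-k}\min(1,\ell)$, and place the mass $\eps/p$ at each of the points $\alpha-\ell+i\ell/p$, $0\leq i<2p$. The contribution of these masses to $P$ is finite everywhere, and at most $2^{1-n-k}$ outside $\tilde I$. On $I$ it is at least $(\eps/\ell)\sum_{i=1}^p1/i$, which exceeds $1$ if $p=p_{n,k}$ is large. The total mass is at most $2$. If $T\in E$, every $n$ contributes at least $1$ and $P(T)=\infty$. If $T\notin E$, then $T$ lies in finitely many of the $\tilde I_{n,k}$ and $P(T)<\infty$.

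\underline{Step 4:} A countable union of $G_\delta$ subsets of $(0,\infty)$ is also a countable union of $G_\delta$ sets that stay away from $0$. Take the orthogonal sum of the corresponding systems, which is admissible by the uniformity in Step 2. Its space $\mathcal V^1_T$ contains those of the summands and projects into each of them. It is therefore dense if and only if they all are. Likewise $\ker B^*$ is dense.
\end{proof}

\subsection{Finitely many inputs}

\begin{proof}[Proof of Proposition \ref{pr:finite}]
Replacing $U$ by $(\ker B)^\perp$, we may assume that $B^*$ is onto. Suppose that $z\in X\setminus\{0\}$ is orthogonal to $\ker B^*$. As $B^*$ has finite rank, $z=Bf$ for some $f\in U$. The controls $\eps^{-1}1_{(T-\eps,T)}f$ tend to $0$ in $H^{-1}$ and their final states tend to $z$, so every $T$ is singular.

Suppose now that $\ker B^*$ is dense. Correcting a right inverse of $B^*$ by elements of $\ker B^*$, we find right inverses $R_k:U\to D(A^*)$ with $\|R_kf\|_X\leq2^{-k}\|f\|$. Admissibility and the group property give $\sum_k\int_{-L}^L\|B^*S_t^*R_k\|^2dt<\infty$ for all $L$. Hence $B^*S^*_{\pm T}R_k\to0$ for almost every $T$. For such a $T$ and $\varphi\in D(A^*)$, the condition
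\[
\varphi-R_kf_k-S^*_{-T}R_kg_k\in\mathcal W_T
\]
is a linear system for $(f_k,g_k)\in U^2$, with fixed right-hand side and a matrix tending to the identity. Its solutions are bounded for large $k$, so $\varphi$ is a limit in $X$ of elements of $\mathcal W_T$.
\end{proof}

\section{Impulses for the wave equation}\label{sec:impulses}
\subsection{Functional setting}

Let $A_0=-\Delta$ with Dirichlet conditions, and give $H^{-1}(\Omega)$ the norm $\|A_0^{-1/2}\cdot\|_{L^2}$. Equation \eqref{eq:wave} is the system $\Sigma(A,B)$ with
\[
A(\varphi_0,\varphi_1)=(\varphi_1,-A_0\varphi_0),\qquad D(A)=H^1_0(\Omega)\times L^2(\Omega),\qquad B^*(\varphi_0,\varphi_1)=-\partial_\nu A_0^{-1}\varphi_1.
\]
Here $A$ is skew-adjoint and $B$ is admissible, see \cite{LLT} and \cite[Section 10.9]{TW}. We write
\[
y_\varphi(t)=B^*S_t\varphi,\qquad\text{so that}\qquad F_T^*S_T\varphi=y_\varphi|_{(0,T)}.
\]
The functions $y_\varphi$, $\varphi\in X$, are exactly the Neumann traces of the finite energy waves vanishing on $\Gamma$.

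Let $(e_n)_{n\geq1}$ be a real orthonormal basis of $L^2(\Omega)$ with $A_0e_n=\mu_n^2e_n$, $\mu_n>0$, and put $\mu_{-n}=-\mu_n$. The vectors $\Phi_n=2^{-1/2}(e_{|n|},i\mu_ne_{|n|})$, $n\neq0$, form an orthonormal basis of $X$, and
\[
A\Phi_n=i\mu_n\Phi_n,\qquad\beta_n:=B^*\Phi_n=\frac{-i\,\partial_\nu e_{|n|}}{\sqrt2\,\mu_n}=-\beta_{-n}.
\]
For $r\in\mathbb Z$, the space $X_r$ consists of the series $z=\sum z_n\Phi_n$ with $\sum|\mu_n|^{2r}|z_n|^2<\infty$. We define $J$ by $J\Phi_n=i\sgn(n)\Phi_n$. If $u$ is in $L^1(\R;U)$, or is a compactly supported distribution on $\R\times\Gamma$, we set
\[
Gu=\sum_n\langle\hat u(\mu_n),\beta_n\rangle\Phi_n\in\bigcup_rX_r.
\]
Then $F_T=S_TG$ on $L^2(0,T;U)$, and $G(\delta_{t}^{(j)}\otimes f)=A^jS_{-t}Bf$ for $f\in U$. Admissibility on unit intervals gives
\begin{equation}\label{eq:sampling}
\|Gu\|_X\lesssim\sum_{k\in\mathbb Z}\|u\|_{L^2(k,k+1;U)}\lesssim\|(1+|t|)u\|_{L^2(\R;U)}\asymp\|\hat u\|_{H^1(\R;U)}.
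\end{equation}
We measure the main singularity of $Bf$ with the seminorm
\[
[z]=\limsup_{\lambda\to\infty}\Big(\frac1\lambda\sum_{|\mu_n|\leq\lambda}|z_n|^2\Big)^{1/2},
\]
which vanishes on $X$ and is invariant under $S_t$ and $J$.

\begin{Lemma}\label{le:seminorm}
For $f,g\in U$ one has $[Bf]\lesssim\|f\|$, and $[Bf+JBg]=0$ implies $f=g=0$.
\end{Lemma}
\begin{proof}
For the bound, apply \eqref{eq:sampling} with $\hat u=\chi(\tau/\lambda)f$, where $\chi\in C_c^\infty(\R)$ equals $1$ on $[-1,1]$.

The coefficients of $Bf$ are odd in $n$ and those of $JBg$ are even. Hence $[Bf+JBg]=0$ gives $[Bf]=[Bg]=0$, and it remains to deduce $f=0$ from $[Bf]=0$. Let $v\in C^\infty(\overline\Omega)$, let $\theta\in C_c^\infty(\R)$ satisfy $\theta(t)=t$ near $0$, and put
\[
\psi_\eps=\eps\,\theta(\operatorname{dist}(\cdot,\Gamma)/\eps)\,v,\qquad\varphi_\eps=(0,A_0\psi_\eps).
\]
Then $B^*\varphi_\eps=v|_\Gamma$, $\|\varphi_\eps\|_X\lesssim\eps^{1/2}$ and $\|\varphi_\eps\|_{X_1}\lesssim\eps^{-1/2}$. The $j$-th dyadic frequency block of $Bf$ has norm $c_j2^{j/2}$ with $c_j\to0$. Therefore
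\[
|(f,v)_U|=|\langle Bf,\varphi_\eps\rangle|\lesssim\sum_{j\geq0}c_j\min\big((2^j\eps)^{1/2},(2^j\eps)^{-1/2}\big)\xrightarrow[\eps\to0]{}0.\qedhere
\]
\end{proof}

\subsection{The billiard}

For $x\in\Gamma$ and a unit vector $v$ with $v\cdot\nu(x)<0$, let $L_k(x,v)$ be the time of the $k$-th reflection of the unit speed billiard trajectory issued from $(x,v)$. All chords are transversal to $\Gamma$. By the implicit function theorem $L_k$ is smooth, and analytic if $\Gamma$ is. Let $E_T$ be the set of $x\in\Gamma$ such that the trajectory issued from $(x,-\nu(x))$ hits $\Gamma$ normally at time $T$.

\begin{Lemma}\label{le:billiard}
\begin{enumerate}
\item For every $(x,v)$, $L_k(x,v)\to\infty$ as $k\to\infty$.
\item Let $T>0$, $x\in\Gamma$, and let $e$ be a unit tangent vector at $x$. For some $\vartheta\in(0,\pi/2)$, the trajectory issued from $(x,\cos\vartheta\,e-\sin\vartheta\,\nu(x))$ is not on $\Gamma$ at time $T$.
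\item The set $E_T$ has measure zero for all but countably many $T$. If $\Gamma$ is analytic and the width is not constant, it has measure zero for every $T>0$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Let $p_j$ be the modulus of the normal velocity at the $j$-th impact, and $\ell_j$ the length of the chord from the $j$-th impact to the next. Comparison with inner and outer tangent balls of fixed radii gives $p_j\asymp\ell_j\asymp p_{j+1}$. In particular $L_k\leq C_kp_0$.

1. Let $q$ be the restriction to that chord of a smooth defining function of $\Omega$ with gradient $\nu$ on $\Gamma$. The trapezoidal rule gives $0=\int q'=\frac12\ell_j(p_{j+1}-p_j)+O(\ell_j^3)$. Hence $p_j\leq(1+C\ell_j)p_{j+1}$, and $p_0\leq e^{CL_k}p_k$. If $(L_k)$ were bounded, the $\ell_k$ would be bounded from below, which is absurd.

2. Otherwise the disjoint, relatively closed sets $\{\vartheta:L_k=T\}$ cover $(0,\pi/2)$. Each of them then equals $\{L_{k-1}<T<L_{k+1}\}$, so it is open. By connectedness $L_k\equiv T$ for some $k$, which contradicts $L_k\leq C_k\sin\vartheta$.

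3. The set $E_T$ lies in the union over $k$ of the level sets $\{x:L_k(x,-\nu(x))=T\}$, and a function has at most countably many level sets of positive measure. If $\Gamma$ is analytic and $E_T$ is not null, then $L_k(x,-\nu(x))=T$ on the whole connected manifold $\Gamma$, for some $k$. Let $b$ be the diameter of $\Omega$. A chord of length $b$ is normal at both ends, so $T=kb$. No chord is longer than $b$, so every normal chord has length $b$. The width is then $b$ in every direction.
\end{proof}

\subsection{Regularity of the impulses}

We use the following classical result. A point $\zeta=(t,x,\tau,\eta)$ of $T^*(\R\times\Gamma)$ is hyperbolic if $|\eta|<|\tau|$. Two half-bicharacteristics of the wave operator end above it. They describe the incoming and outgoing chords of a billiard trajectory which is reflected at $(t,x)$ with tangential velocity $-\eta/\tau$.

\begin{Theorem}[{\cite{Tay}, \cite[Section 24.2 and Theorem 26.1.4]{Hor}, \cite[Section 2]{BLR}}]\label{th:prop}
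Let $w$ be an extendible distribution on $\R\times\Omega$ with $w_{tt}=\Delta w$, let $u$ be its Dirichlet trace, and let $r\in\R$. Microlocal $H^r$ regularity of $w$ propagates along the bicharacteristics in $\R\times\Omega$. At a hyperbolic point $\zeta$, any two of the following imply the third: $w$ is $H^r$ on the incoming half-bicharacteristic; $w$ is $H^r$ on the outgoing one; $u$ is $H^r$ at $\zeta$.
\end{Theorem}

The last assertion is the usual decoupling. Microlocally near $\zeta$ one has $w=w_++w_-$, where $w_\pm$ solve first order hyperbolic equations in the normal variable. The trace of $w_\pm$ is $H^r$ at $\zeta$ if and only if $w$ is $H^r$ on the corresponding half-bicharacteristic, and $u$ is the sum of the two traces.

Fix $T>0$ and an integer $N\geq1$. Let $\mathcal I$ be the space of impulses
\[
u=\sum_{j<N}\big(\delta_0^{(j)}\otimes f_j+\delta_T^{(j)}\otimes g_j\big),\qquad f_j,g_j\in\mathcal D'(\Gamma),
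\]
and let $\mathcal I_r$ be the Hilbert space of those with $f_j,g_j\in H^{r+j+1/2}(\Gamma)$.

\begin{Proposition}\label{pr:impulse}
Let $u\in\mathcal I$ and let $r\leq0$ be an integer. If $Gu\in X_r$, then $u\in\mathcal I_r$. If $Gu\in X$, then moreover all the $f_j$ and $g_j$ are supported in $E_T$.
\end{Proposition}
\begin{proof}
\underline{Step 1:} Let $w$ be the solution by transposition with Dirichlet data $u$ which vanishes in the past. Its value on $\psi\in C_c^\infty(\R\times\overline\Omega)$ is $-\langle u,\partial_\nu v\rangle$, where $v$ is the smooth solution of $v_{tt}-\Delta v=\psi$, $v|_\Gamma=0$, that vanishes for large $t$. Thus $w$ is extendible. Approximating $u$ by smooth functions, we see that $w$ solves the wave equation, vanishes for $t<0$, satisfies $(w,w_t)=S_tGu$ for $t>T$, and has trace $u$. (Traces of solutions pass to the limit by partial hypoellipticity \cite[Theorem B.2.9]{Hor}.) For $t>T$, $w$ is the time derivative of order $|r|$ of a function in $C(\R;L^2(\Omega))$. So $w$ is $H^r_{\rm loc}$ in the interior for $t\notin[0,T]$.

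A broken bicharacteristic has finitely many reflections in bounded time, by Lemma \ref{le:billiard}. Applying Theorem \ref{th:prop} from both of its ends, we obtain:
\begin{equation}\label{eq:principle}
\begin{array}{c}
\text{if $u$ is $H^r$ at all the reflection points of a broken bicharacteristic}\\
\text{except possibly one, then $u$ is $H^r$ at that point too.}
\end{array}
\end{equation}

\underline{Step 2:} We describe the regularity of $u$ at $t=0$; the time $T$ is identical. Take local coordinates on $\Gamma$ and a cutoff $\chi(x)$. The localized Fourier transform of $u$ is $\sum_j(i\tau)^jc_j(\eta)$, where $c_j$ is the Fourier transform of $\chi f_j$. Let $I$ be a nonempty bounded open interval. Since all norms on polynomials of degree less than $N$ are equivalent,
\[
\int_{|\eta|I}(1+\tau^2+|\eta|^2)^r\Big|\sum_j(i\tau)^jc_j(\eta)\Big|^2d\tau\asymp\sum_j|\eta|^{2r+2j+1}|c_j(\eta)|^2,\qquad|\eta|\geq1.
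\]
Hence, for $\eta\neq0$ and any $\tau$,
\begin{equation}\label{eq:tensor}
u\text{ is }H^r\text{ at }(0,x,\tau,\eta)\iff\text{each }f_j\text{ is }H^{r+j+1/2}\text{ at }(x,\eta).
\end{equation}
On the other hand, a conic neighborhood of $(\tau,\eta)=(1,0)$ contains a half-line in $\tau$ for each fixed $\eta$, and a nonzero polynomial is not square integrable on a half-line. So if $u$ is $H^0$ at $(0,x,1,0)$, all the $f_j$ vanish near $x$.

\underline{Step 3:} Let $\eta\neq0$. By Lemma \ref{le:billiard} we can choose $\tau>|\eta|$ so that the trajectory through $(0,x,\tau,\eta)$ is not reflected at time $T$. Then $u$ vanishes near all its other reflection points. By \eqref{eq:principle} and \eqref{eq:tensor}, $f_j$ is $H^{r+j+1/2}$ at $(x,\eta)$. The same argument, with trajectories running backward from time $T$, applies to $g_j$. Thus $u\in\mathcal I_r$.

Finally let $r=0$ and $x\notin E_T$. If the trajectory through $(0,x,1,0)$ is reflected at time $T$, this happens at a point with $\eta\neq0$, where $u$ is $H^0$ by \eqref{eq:tensor}. So \eqref{eq:principle} shows that $u$ is $H^0$ at $(0,x,1,0)$, and the $f_j$ vanish near $x$. The $g_j$ are treated in the same way, the billiard being reversible.
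\end{proof}

By elliptic regularity and the trace theorem, $B^*$ maps $X_k$ to $H^{k-1/2}(\Gamma)$ for $k\geq1$. Hence
\[
\gamma:X_N\to\prod_{j<N}H^{N-j-1/2}(\Gamma)^2,\qquad\gamma\varphi=\big(y_\varphi^{(j)}(0),y_\varphi^{(j)}(T)\big)_{j<N},
\]
is bounded. The anti-dual of its target is $\mathcal I_{-N}$, and testing on the $\Phi_n$ gives
\begin{equation}\label{eq:adjoint}
\langle Gu,\varphi\rangle=\langle u,\gamma\varphi\rangle:=\sum_{j<N}(-1)^j\big(\langle f_j,y^{(j)}_\varphi(0)\rangle+\langle g_j,y^{(j)}_\varphi(T)\rangle\big).
\end{equation}
So $G:\mathcal I_{-N}\to X_{-N}$ is the adjoint of $\gamma$. Observe that $S_T\ker\gamma\subset\mathcal V^N_T$, and that $S_T\ker\gamma=\mathcal W_T$ when $N=1$.

\begin{Corollary}\label{co:range}
\begin{enumerate}
\item The space $\mathcal N=\{u\in\mathcal I:Gu=0\}$ has finite dimension, and the range of $\gamma$ is the annihilator of $\mathcal N$.
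\item The orthogonal of $\ker\gamma$ in $X$ is $X\cap G\mathcal I$.
\item If $E_T$ has measure zero, then $T$ is $s$-regular for every $s>1/2$.
\item Let $u\in\mathcal I\setminus\{0\}$ satisfy $Gu\in X$, and let $j$ be the largest index with $(f_j,g_j)\neq0$. Then $f_j,g_j\in U$ and $Bf_j+S_{-T}Bg_j\in X$.
\end{enumerate}
\end{Corollary}
\begin{proof}
The space $\{u\in\mathcal I_{-N-1}:Gu\in X_{-N}\}$ is complete for its graph norm, and lies in $\mathcal I_{-N}$ by Proposition \ref{pr:impulse}. The closed graph theorem yields
\[
\|u\|_{\mathcal I_{-N}}\lesssim\|Gu\|_{X_{-N}}+\|u\|_{\mathcal I_{-N-1}}.
\]
The inclusion $\mathcal I_{-N}\subset\mathcal I_{-N-1}$ is compact, so $\gamma^*$ has finite dimensional kernel and closed range. Every $u\in\mathcal I$ with $Gu\in X$ belongs to $\mathcal I_0\subset\mathcal I_{-N}$. Items 1 and 2 now follow from the closed range theorem.

The coefficients of such a $u$ are $L^2$ functions supported in $E_T$. If $E_T$ is null they vanish, so $\ker\gamma$ and $\mathcal V_T^N$ are dense. As $N$ is arbitrary, item 3 follows. For item 4, apply $A^{-j}$ to $Gu=\sum_{l\leq j}A^l(Bf_l+S_{-T}Bg_l)$ and use $A^{-1}BU\subset X$.
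\end{proof}

\section{Domains of constant width}\label{sec:width}
\subsection{One crossing of the domain}

In this subsection and the next we only assume that
\begin{equation}\label{eq:V}
h(\omega)+h(-\omega)=b\quad\text{on a nonempty open set }V=-V\subset\Sph^{d-1}.
\end{equation}
The Gauss map $\nu:\Gamma\to\Sph^{d-1}$ is a diffeomorphism. Any $f\in U$ can be written $f=K^{1/2}\,a\circ\nu$, and we set
\[
Mf=K^{1/2}\,a\circ(-\nu).
\]
Since $K$ is the Jacobian of $\nu$, the operator $M$ is a unitary involution of $U$. It preserves $C_c^\infty(\nu^{-1}(V))$.

We will integrate plane waves with the phase $\phi_x(\omega)=h(\omega)-x\cdot\omega$. Extend $h$ homogeneously of degree one, so that $\nabla h=\nu^{-1}$ on the sphere. Differentiating \eqref{eq:V} gives
\begin{equation}\label{eq:double}
\nu^{-1}(\omega)-\nu^{-1}(-\omega)=b\,\omega,\qquad\omega\in V.
\end{equation}
Let $x\in\Gamma$. A point $\omega\in V$ is critical for $\phi_x$ when $x$ lies on the line $\nu^{-1}(\omega)+\R\omega$. By \eqref{eq:double} this line meets $\Gamma$ exactly at $\nu^{-1}(\pm\omega)$, so the condition reads $\omega=\pm\nu(x)$. At $\nu(x)$ the phase vanishes, and its Hessian $(d\nu(x))^{-1}$ is positive with determinant $1/K(x)$. Since $\phi_x(-\omega)=b-\phi_x(\omega)$ on $V$, at the other critical point the phase equals $b$ and has the opposite Hessian.

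\begin{Proposition}\label{pr:crossing}
For $f\in C_c^\infty(\nu^{-1}(V))$ and $k\geq1$,
\[
z_k(f):=Bf-(-J^{d-1})^kS_{-kb}BM^kf\in X.
\]
\end{Proposition}
\begin{proof}
It suffices to treat $k=1$ and to iterate. For $\tau\neq0$ put
\[
v_\tau(x)=\Big(\frac{|\tau|}{2\pi}\Big)^{\frac{d-1}2}e^{i\frac\pi4(d-1)\sgn\tau}\int_{\Sph^{d-1}}e^{-i\tau\phi_x(\omega)}a(\omega)\,d\omega.
\]
This function solves $(\Delta+\tau^2)v_\tau=0$, so Green's formula gives $(v_{\mu_n},\beta_n)_U=0$ for all $n$. By stationary phase with parameters \cite[Theorems 7.7.1 and 7.7.6]{Hor},
\[
v_\tau|_\Gamma=f+(i\sgn\tau)^{d-1}e^{-i\tau b}Mf+R(\tau),\qquad\|R(\tau)\|_U+\|R'(\tau)\|_U=O(|\tau|^{-1})
\]
as $|\tau|\to\infty$. For the bound on $R'$, separate the two critical points by a partition of unity and factor $e^{-i\tau b}$ out of the second integral. Differentiating under the integral sign then produces amplitudes which vanish at the critical points.

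After a cutoff near $\tau=0$ that does not change the values $R(\mu_n)$, we have $R\in H^1(\R;U)$. By \eqref{eq:sampling}, the sequence $-(R(\mu_n),\beta_n)$ is square summable. It is the sequence of coefficients of $z_1(f)$.
\end{proof}

As $J^2=-1$, the operator $\sigma=(-J^{d-1})^k$ equals $\pm1$ if $k(d-1)$ is even, and $\pm J$ otherwise. In the even case $z_k(f)=G(\delta_0\otimes f-\sigma\delta_{kb}\otimes M^kf)$. Since $d\geq2$, item 1 of Corollary \ref{co:range} then shows that
\begin{equation}\label{eq:infinite}
\text{the range of $z_k$ has infinite dimension when $k(d-1)$ is even.}
\end{equation}

\subsection{Counter-examples}

\begin{Proposition}\label{pr:singular}
Assume \eqref{eq:V}, and let $T=kb$ with $k\geq2$ and $k(d-1)$ even. Then $\mathcal Z^s_T$ has infinite dimension for every $s>1/2$.
\end{Proposition}
\begin{proof}
We may assume $s\leq1$. The two impulses must be mollified toward the interior of $(0,T)$, hence in opposite directions. We compensate for this mismatch at the intermediate time $b$. Define $q$ by
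\[
\hat q(\tau)=(i\sgn\tau)^{d-1}\big(\hat\rho(\tau)-\hat\rho(-\tau)\big).
\]
Up to a sign, $q$ is the mean zero test function $\rho(t)-\rho(-t)$ or its Hilbert transform. Thus $|q(t)|\lesssim(1+t^2)^{-1}$ and $\int q=0$. For $f\in C_c^\infty(\nu^{-1}(V))$ and $0<\eps<b$ put
\[
u_\eps(t)=\frac1\eps\Big(\rho\Big(\frac t\eps\Big)f-\sigma\rho\Big(\frac{T-t}\eps\Big)M^kf+q\Big(\frac{t-b}\eps\Big)Mf\Big).
\]
Let $P^\pm_\eps$ multiply $\Phi_n$ by $\hat\rho(\pm\eps\mu_n)$. These operators tend strongly to the identity on $X$. By Proposition \ref{pr:crossing},
\begin{align*}
Gu_\eps&=P^+_\eps Bf-\sigma P^-_\eps S_{-T}BM^kf+(P^+_\eps-P^-_\eps)J^{d-1}S_{-b}BMf\\
&=P^-_\eps z_k(f)+(P^+_\eps-P^-_\eps)z_1(f)\longrightarrow z_k(f)\quad\text{in }X.
\end{align*}
For $t\notin(0,T)$ we have $|t-b|\geq b$, because $k\geq2$, and $\|u_\eps(t)\|\lesssim\eps|t-b|^{-2}$. By \eqref{eq:sampling} this part of $u_\eps$ contributes $O(\eps)$. Hence $F_T(u_\eps|_{(0,T)})\to S_Tz_k(f)$ in $X$.

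Let $\psi$ be in the unit ball of $H^s_0(0,T;U)$. Extended by zero, it is H\"older continuous on $\R$ with exponent $s-1/2$ and a uniform constant. From $\psi(0)=\psi(T)=0$, $\int q=0$ and $\int|t|^{s-1/2}|q|<\infty$ we get $|\int(u_\eps,\psi)\,dt|\lesssim\eps^{s-1/2}$. So $u_\eps|_{(0,T)}\to0$ in $H^{-s}$, and $S_Tz_k(f)\in\mathcal Z^s_T$. We conclude with \eqref{eq:infinite}.
\end{proof}

\begin{Remark}
In item 1 of Theorem \ref{th:wave} the singular times may accumulate at a finite time. Take $h=1+\sum\eps_j\chi_j$, where the $\chi_j$ are even bump functions on the sphere with disjoint supports, each equal to $1$ on some open set. If $\eps_j>0$ is small and decreases fast enough, \eqref{H} holds, and all the times $4+4\eps_j$ are singular.
\end{Remark}

\subsection{Positive results}

From now on $\Omega$ has constant width $b$, so that we may take $V=\Sph^{d-1}$.

\begin{Proposition}\label{pr:odd}
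If $k(d-1)$ is odd, then $T=kb$ is $s$-regular for every $s>1/2$.
\end{Proposition}
\begin{proof}
By items 2 and 4 of Corollary \ref{co:range}, it suffices to show that $f,g\in U$ and $Bf+S_{-T}Bg\in X$ imply $f=g=0$. The identity $[Bf-\sigma S_{-T}BM^kf]=0$ holds for smooth $f$ by Proposition \ref{pr:crossing}, and extends to $f\in U$ by the bound in Lemma \ref{le:seminorm}. Hence $[Bg+\sigma BM^kf]=0$ with $\sigma=\pm J$, and the same lemma gives $f=g=0$.
\end{proof}

There remains the time $T=b$ in odd dimension $d=2m+1$. Here $\ker\gamma$ is not dense, and we will enlarge it with states whose output jumps at $t=b$.

\begin{Lemma}\label{le:jump}
Let $d=2m+1$ and $\kappa_0,\dots,\kappa_{N-1}\in C^\infty(\Gamma)$. There is $\varphi\in X$ such that $y_\varphi$ is of class $C^N$ up to the boundary on $(0,b)\times\Gamma$ and on $(b,2b)\times\Gamma$, and
\[
y_\varphi^{(j)}(b^+)-y_\varphi^{(j)}(b^-)=\kappa_j,\qquad j<N.
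\]
\end{Lemma}
\begin{proof}
\underline{Step 1:} For $\alpha\in C^\infty(\Gamma\times\Sph^{d-1})$, let $R_\alpha(\cdot,x)$ be the density of the image of $\alpha(x,\omega)d\omega$ under $\phi_x$. It vanishes outside $[0,b]$ and is smooth for $0<t<b$, where $\phi_x$ has no critical value. Near $\nu(x)$, the Morse lemma with parameters gives coordinates $\xi\in\R^{2m}$ in which $\phi_x=|\xi|^2/2$ and $\alpha\,d\omega=\tilde\alpha\,d\xi$, with $\tilde\alpha(x,0)=K(x)^{1/2}\alpha(x,\nu(x))$. For small $t>0$,
\[
R_\alpha(t,x)=(2t)^{m-1}\int_{\Sph^{2m-1}}\tilde\alpha(x,\sqrt{2t}\,\xi)\,d\xi.
\]
The integral is a smooth even function of $\sqrt{2t}$, hence is smooth in $(t,x)$ up to $t=0$. The situation at $t=b$ is symmetric. Since $|\Sph^{2m-1}|=2\pi^m/(m-1)!$, the distribution $Q_\alpha=(2\pi)^{-m}\partial_t^{m-1}R_\alpha$ is a smooth function on $[0,b]\times\Gamma$, extended by zero, with
\[
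Q_\alpha(0^+,x)=K^{1/2}\alpha(x,\nu(x)),\qquad Q_\alpha(b^-,x)=(-1)^{m-1}K^{1/2}\alpha(x,-\nu(x)).
\]

\underline{Step 2:} Let $\theta_j(t)=t_+^j/j!$ for $j\geq0$, and $\theta_{j-1}=\theta_j'$ for all $j\in\mathbb Z$. For $f=K^{1/2}a\circ\nu\in C^\infty(\Gamma)$ and $l\geq1$, the distribution
\[
w_{f,l}(t,x)=(2\pi)^{-m}\int_{\Sph^{d-1}}\theta_{l-m}(t-\phi_x(\omega))\,a(\omega)\,d\omega
\]
solves the wave equation. By Plancherel's theorem in polar coordinates, the map $p\mapsto\int(\partial_1^mp)(x\cdot\omega,\omega)\,d\omega$ is bounded from $L^2(\R\times\Sph^{d-1})$ to $L^2(\R^d)$. As $\theta_l\in H^1_{\rm loc}$, it follows that $w_{f,l}\in C(\R;H^1(\Omega))\cap C^1(\R;L^2(\Omega))$.

The Dirichlet trace of $w_{f,l}$ is the $l$-fold primitive in time of $Q_a$. Its Neumann trace is the $(l-1)$-fold primitive of $Q_{(\nu(x)\cdot\omega)a}$. The first time derivatives to be discontinuous are therefore the following:
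\[
\begin{array}{c|c|c|c}
\text{trace}&\text{order}&\text{jump at }0&\text{jump at }b\\\hline
\text{Dirichlet}&l&f&(-1)^mMf\\
\text{Neumann}&l-1&f&-(-1)^mMf
\end{array}
\]

\underline{Step 3:} Let $1\leq l\leq N$ and $w=w_{f,l}(\cdot-b)-(-1)^mw_{Mf,l}$. At $t=b$, the Dirichlet trace of $w$ has no jump up to order $l$. Its Neumann trace has no jump of order less than $l-1$, and has the jump $2f$ at order $l-1$. Add successively terms $w_{f_{l'},l'}(\cdot-b)$, $l<l'\leq L$, so as to cancel the Dirichlet jumps at $b$ up to order $L$. This does not affect the Neumann jumps of order at most $l-1$.

The Dirichlet trace is now $C^L$ on $[0,2b]\times\Gamma$. Extend it to a compactly supported $C^L$ function, and subtract the solution with these boundary data which vanishes in the past. That solution is in $C^{N+1}(\R\times\overline\Omega)$ if $L$ is large. We are left with a finite energy wave on $[0,2b]$ vanishing on $\Gamma$, whose Neumann trace is some $y_\varphi$. This function has the required piecewise regularity. Its jumps at $b$ of order less than $N$ belong to $C^\infty(\Gamma)$, vanish below the order $l-1$, and equal $2f$ at that order. Taking $l=1,\dots,N$ in turn and summing, we can prescribe all the jumps.
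\end{proof}

\begin{Proposition}\label{pr:critical}
If $d$ is odd, then $T=b$ is $s$-regular for every $s>1/2$, while the orthogonal of $\mathcal W_b$ in $X$ has infinite dimension.
\end{Proposition}
\begin{proof}
The second claim follows from \eqref{eq:infinite} with $k=1$ and item 2 of Corollary \ref{co:range} with $N=1$.

For the first claim fix $N$. Given $\kappa\in C^\infty(\Gamma)^N$, let $\varphi$ be as in Lemma \ref{le:jump}. Put $\mathbf y=(y^{(j)}_\varphi(0^+),y^{(j)}_\varphi(b^-))_{j<N}$, which belongs to the target of $\gamma$. Let $u\in\mathcal I$ be such that $Gu\in X$, so that its coefficients are in $U$. Apply \eqref{eq:adjoint} to $\int\rho(t)S_{\eps t}\varphi\,dt\in X_N$ and let $\eps\to0^+$. This selects the limits of $y_\varphi^{(j)}$ from the right, and gives
\begin{equation}\label{eq:jump}
(Gu,\varphi)=\langle u,\mathbf y\rangle+\Lambda_u(\kappa),\qquad\Lambda_u(\kappa):=\sum_{j<N}(-1)^j(g_j,\kappa_j).
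\end{equation}

Let $z\in X$ be orthogonal to $S_{-b}\mathcal V^N_b$. This space contains $\ker\gamma$, so $z=Gu$ for some $u\in\mathcal I$. Suppose that $\Lambda_{u'}(\kappa)=0$ for all $u'\in\mathcal N$. Then \eqref{eq:jump} shows that $\mathbf y$ annihilates $\mathcal N$, so $\mathbf y=\gamma\varphi'$ with $\varphi'\in X_N$, by Corollary \ref{co:range}. Thus $y_{\varphi-\varphi'}\in H^N_0(0,b;U)$, and \eqref{eq:adjoint} and \eqref{eq:jump} yield
\[
0=(z,\varphi-\varphi')=\Lambda_u(\kappa).
\]
So $\Lambda_u$ vanishes on the common kernel of the $\Lambda_{u'}$, $u'\in\mathcal N$. As $\mathcal N$ has finite dimension, $\Lambda_u=\Lambda_{u'}$ for some $u'\in\mathcal N$. The impulse $u-u'$ is then supported at $t=0$, and $G(u-u')=z\in X$. Item 4 of Corollary \ref{co:range} and Lemma \ref{le:seminorm} force $u=u'$. Hence $z=0$, and $\mathcal V^N_b$ is dense for every $N$.
\end{proof}

\subsection{Proof of the main result}

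\begin{proof}[Proof of Theorem \ref{th:wave}]
Items 1 and 2 follow from item 3 of Lemma \ref{le:billiard} and item 3 of Corollary \ref{co:range}. Assume that $\Omega$ has constant width $b$. By \eqref{eq:double}, normal trajectories meet $\Gamma$ only at multiples of $b$. At any other time $E_T$ is empty, and $T$ is regular. The time $kb$ is regular if $k(d-1)$ is odd, by Proposition \ref{pr:odd}, and if $k=1$ and $d$ is odd, by Proposition \ref{pr:critical}. In the remaining cases $k\geq2$ and $k(d-1)$ is even, and Proposition \ref{pr:singular} applies.
\end{proof}

\end{document}
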